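\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\jsr}{\operatorname{jsr}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}[2]{\begin{bmatrix}#1\\ #2\end{bmatrix}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\nn}[1]{[\![#1]\!]}
\newenvironment{proof}{\par\noindent{\em Proof.~}}{\hfill$\Box$\par\medskip}
\newenvironment{remark}{\par\medskip\noindent{\em Remark.~}}{\par\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Balanced realizations from the tangential Schur algorithm
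under arbitrary switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tangential Schur algorithm supplies discrete-time lossless systems with
balanced realizations, which depend on interpolation points, direction vectors,
Schur vectors and a constant unitary matrix. This paper examines what happens
when these data may change at every time instant. For a fixed pattern of column
and row interpolation steps, every compact set of such realizations is
exponentially stable under arbitrary switching. This property singles out the
algorithm: the only other balanced realizations that can be added without losing
it are those obtained with interpolation points on the unit circle. When the
Schur vectors and interpolation points range over balls centred at the origin
and the other data are free, the joint spectral radius is computed exactly. It
is a pole of an explicit time-invariant system. The same holds within each chart
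of the finite atlas (column steps, points at zero, standard basis directions).
In that atlas, for equal bounds on the Schur vectors, cyclic directions give the
largest stability margin, up to a factor independent of the degree.
\end{abstract}

\section{Introduction}

Lossless, or stable all-pass, systems carry the dynamics in many
parametrizations of stable linear systems. The $p\times p$ lossless functions
of McMillan degree $n$ form a manifold, for which the tangential Schur algorithm
provides charts \cite{ABG}. Hanzon, Olivi and Peeters \cite{HOP} found the
normalization under which each step of the algorithm acts on a realization
matrix by two unitary multiplications. This attaches a {\em Schur balanced
realization} to every choice of interpolation points $w_k$, direction vectors
$u_k$, Schur vectors $v_k$ and a constant unitary matrix. Each step may impose
its interpolation condition either on the columns or on the rows.

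Stability is built into these realizations as long as the parameters are
constant. In adaptive filtering and recursive identification, however, the
parameters are updated while the system runs, and the chart may change as well.
The state then obeys $x(t+1)=A(t)x(t)$. For $n>p$ each $A(t)$ has norm one, and
two balanced realizations used alternately can retain energy forever. We ask
which balanced realizations can safely be combined with those of the Schur
algorithm, and how much of the decay rate is lost through time variation. The
second question concerns a joint spectral radius. In general this quantity
exceeds the individual spectral radii, is not captured by quadratic Lyapunov
functions, and is NP-hard to approximate, see \cite{Jun}.

The closest earlier work deals with the case $p=1$, $w_k=0$, in which the
realization is the normalized lattice of Gray and Markel \cite{GM}. This filter
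is exponentially stable for time-varying reflection coefficients that stay away
from the unit circle, see \cite{Reg}. For coefficients of bounded modulus,
Dasgupta, Fu and Schwarz \cite{DFS} showed that a single filter determines the
worst time-invariant decay rate. They gave a diagonal Lyapunov matrix for this
test, and decay estimates for the unnormalized lattice under a bound on the speed
of variation. Schwarz and Dasgupta \cite{SD} then designed a modified lattice
that keeps a prescribed rate at any speed. Time-varying lossless cascades also
occur in time-varying interpolation theory \cite{DV}. On the structural side,
Schur balanced realizations with $w_k=0$ and standard basis directions are
described by pivot structures in \cite{PHO}, and a test for the canonical forms
of a related one-step atlas is given in \cite{MO}.

In this paper both questions are treated for multivariable systems. Section
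\ref{prelim} fixes the notation. In Section \ref{switching} the Schur balanced
realizations with a given pattern of column and row steps are characterized by
an order relation on the state space. This yields stability under switching and
also a converse. Any balanced realization that does not come from the algorithm
with this pattern, boundary points allowed, generates a periodic orbit together
with two that do. Section \ref{rate} gives the exact joint spectral radius for
column steps, with $v_k$ and $w_k$ in balls and $u_k$ in prescribed summands of
an orthogonal decomposition of $\CC^p$. It is attained by constant parameters
and by a diagonal quadratic Lyapunov function. In particular, the unmodified
lattice of \cite{GM} already keeps the rate of \cite{DFS} at any speed of
variation. Section \ref{mixed} contains two results of the same kind for mixed
patterns, one of which rests on a hidden convexity property. The charts of the
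finite atlas of \cite{HOP} are compared in Section \ref{charts}.

\section{Preliminaries}
\label{prelim}

This section recalls the construction of \cite{HOP}, rewrites it in terms of
signals, and states a criterion for decay. All vectors are complex and all norms
are Euclidean. Standard basis vectors are denoted by $\epsilon_i$, and
inequalities between real vectors hold entrywise.

\medskip\noindent{\em Schur balanced realizations.}

\smallskip\noindent
A system with $p$ inputs, $p$ outputs and $n$ states has the realization matrix
$R=\left[\begin{smallmatrix}D&C\\B&A\end{smallmatrix}\right]$. It is a minimal
balanced realization of a lossless function if and only if $R$ is unitary and
the spectral radius $\spr(A)$ is less than one \cite[Prop.\ 3.2]{HOP}.

Given a unitary $p\times p$ matrix $Q$ and unitary $(p+1)\times(p+1)$ matrices
$U_k,V_k$, put $R_n=Q$,
\begin{equation}
\label{rec}
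R_{k-1}=\diag(V_k,I_{n-k})\,\diag(1,R_k)\,\diag(U_k^*,I_{n-k}),
\qquad k=n,\ldots,1,
\end{equation}
and $R=R_0$. The numbering is opposite to that of \cite{HOP}, so that step $k$
carries the $k$-th state component.

For $u,v\in\CC^p$ and $w\in\CC$ with $\|u\|=1$, $\|v\|<1$, $|w|<1$, let
\[
\mu=\sqrt{1-|w|^2},\quad \nu=\sqrt{1-\|v\|^2},\quad
\delta=\sqrt{1-|w|^2\|v\|^2},\quad
y=\frac{\mu}{\delta}v,\quad \omega=\frac{\nu}{\delta}w .
\]
Then $\sqrt{1-|\omega|^2}=\mu/\delta$ and $\sqrt{1-\|y\|^2}=\nu/\delta$. The map
$(v,w)\mapsto(y,\omega)$ is a bijection onto the ball $\|y\|^2+|\omega|^2<1$,
with inverse $v=y/\sqrt{1-|\omega|^2}$, $w=\omega/\sqrt{1-\|y\|^2}$. The unitary
matrices of \cite[Sect.\ 6]{HOP} are
\[
\widehat U=\begin{bmatrix}\frac{\mu}{\delta}u&I_p-(1+\omega)uu^*\\
\overline\omega&\frac{\mu}{\delta}u^*\end{bmatrix},\qquad
\widehat V=\begin{bmatrix}y&(I_p-yy^*)^{1/2}\\
\frac{\nu}{\delta}&-y^*\end{bmatrix}.
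\]
A {\em column step} has $(U_k,V_k)=(\widehat U,\widehat V)$ and produces a
transfer function with $G(1/\overline w)u=v$. A {\em row step} has
$(U_k,V_k)=(\widehat V,\widehat U)$ and produces one with $u^*G(1/w)=v^*$.

A {\em pattern} is a vector $\sigma\in\{1,-1\}^n$, where $\sigma_k=1$ prescribes
a column step and $\sigma_k=-1$ a row step. We write $\cS_\sigma$ for the set of
all matrices $R$ obtained with this pattern, for all $(u_k,v_k,w_k)$ and all
$Q$, and $\cA_\sigma$ for the set of their blocks $A$. The {\em finite atlas}
consists of the charts with column steps, $w_k=0$ and
$u_k\in\{\epsilon_1,\ldots,\epsilon_p\}$.

\medskip\noindent{\em Internal signals.}

\smallskip\noindent
By (\ref{rec}), $R$ maps an input $e_0$ and a state $x$ to the output $f_0$ and
the next state $x'$ if and only if there are $s_k\in\CC$ and $e_k,f_k\in\CC^p$
with
\begin{equation}
\label{sig}
\col{s_k}{e_k}=U_k^*\col{e_{k-1}}{x_k},\qquad
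\col{s_k}{f_k}=V_k^*\col{f_{k-1}}{x'_k},\qquad k=1,\ldots,n,
\end{equation}
and $f_n=Qe_n$. Eqn.\ (\ref{sig}) implies
\begin{equation}
\label{energy}
\|e_k\|^2-\|f_k\|^2=\|e_{k-1}\|^2-\|f_{k-1}\|^2+|x_k|^2-|x'_k|^2 .
\end{equation}
Hence, whenever (\ref{sig}) holds and
$\|e_0\|^2+\|x\|^2=\|f_0\|^2+\|x'\|^2$, a unitary $Q$ with $f_n=Qe_n$ exists. We
then say that the signals can be {\em closed}.

For a vector or scalar $z$ with $\|z\|<1$, put $\gamma=(1-\|z\|^2)^{-1/2}$ and
define the circular and hyperbolic rotations
\[
O(z)=\begin{bmatrix}\gamma^{-1}&z^*\\-z&(I-zz^*)^{1/2}\end{bmatrix},\qquad
L(z)=\begin{bmatrix}\gamma&\gamma z^*\\ \gamma z&(I-zz^*)^{-1/2}\end{bmatrix}.
\]
Acting on pairs $(a,f)$ with $a$ scalar, they preserve $|a|^2+\|f\|^2$ and
$|a|^2-\|f\|^2$, respectively, and $L(z)^{-1}=L(-z)$. The second form in the
next lemma is a time-domain version of the factorization
$\widehat\Theta=H(uv^*)S_{u,w}H(\overline wuv^*)$ in \cite{HOP}.

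\begin{lemma}
\label{forms}
For a column step with data $(u,v,w)$, Eqn.\ (\ref{sig}) is equivalent to
$(I_p-uu^*)e_k=(I_p-uu^*)e_{k-1}$ together with
\begin{equation}
\label{circ}
\col{s_k}{u^*e_k}=O(\overline\omega)\col{u^*e_{k-1}}{x_k},\qquad
\col{s_k}{f_k}=O(y)\col{x'_k}{f_{k-1}}.
\end{equation}
Moreover, (\ref{circ}) holds for some $s_k$ if and only if there are
$b,c\in\CC$ and $g\in\CC^p$ with
\begin{equation}
\label{hyp}
\col{b}{g}=L(-v)\col{u^*e_{k-1}}{f_{k-1}},\quad
\col{b}{c}=L(-\overline w)\col{x'_k}{x_k},\quad
\col{u^*e_k}{f_k}=L(-wv)\col{c}{g}.
\end{equation}
For a row step the same holds after exchanging $e$ with $f$ and $x$ with $x'$.
\end{lemma}
\begin{proof}
The first statement is read off from $\widehat U$ and $\widehat V$. The two
values of $s_k$ in (\ref{circ}) agree if and only if
\begin{equation}
\label{match}
\frac{u^*e_{k-1}-v^*f_{k-1}}{\sqrt{1-\|v\|^2}}
=\frac{x'_k-wx_k}{\sqrt{1-|w|^2}},
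\end{equation}
that is, if and only if the two values of $b$ in (\ref{hyp}) agree. Suppose so,
and mark components along $v$ by $\parallel$. Then
\[
u^*e_{k-1}=\frac{b+v^*g}{\nu},\quad
f_{k-1}^\parallel=\frac{g^\parallel+vb}{\nu},\quad
x_k=\frac{c+\overline wb}{\mu},\quad x'_k=\frac{b+wc}{\mu}.
\]
The remaining equations in (\ref{circ}) become
$u^*e_k=(c-\overline wv^*g)/\delta$ and
$f_k^\parallel=(g^\parallel-wvc)/\delta$, while $f_k$, $f_{k-1}$ and $g$ have
the same component orthogonal to $v$. This is the third equation in
(\ref{hyp}). The last statement follows from the symmetry of (\ref{sig}).
\end{proof}

Thus (\ref{match}) is the only constraint when the signals are constructed in
the order $k=1,\ldots,n$.

\medskip\noindent{\em Joint spectral radius.}

\smallskip\noindent
For a compact set $\cM$ of $n\times n$ matrices,
\[
\jsr(\cM)=\inf_{T\ge1}\ \max_{A_1,\ldots,A_T\in\cM}\|A_T\cdots A_1\|^{1/T}
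\ \ge\ \max_{A\in\cM}\spr(A).
\]
The system $x(t+1)=A(t)x(t)$ is exponentially stable, uniformly over all
sequences in $\cM$, if and only if $\jsr(\cM)<1$, see \cite{Jun}.

For a finite family of vectors $z^{(j)}$, let $\av z$ be the real vector with
entries $(\sum_j|z_i^{(j)}|^2)^{1/2}$, and let $\nn z=\|\av z\|$. A finite
family of transitions $x'^{(j)}=A^{(j)}x^{(j)}$ with $A^{(j)}\in\cM$ is called
{\em $\lambda$-persistent} if $\av{x'}\ge\lambda\av x$, and {\em trivial} if
$\av x=0$. The following separation argument is familiar from robust control
\cite{MT,Sha}.

\begin{lemma}
\label{sep}
Let $\cM$ be compact and $\lambda>0$. If every $\lambda$-persistent family is
trivial, then there is a diagonal $P>0$ with $A^*PA\le\lambda^2P$ for all
$A\in\cM$. In particular $\jsr(\cM)\le\lambda$.
\end{lemma}
\begin{proof}
Let $Z\subset\RR^n$ be the convex hull of the vectors with entries
$|(Ax)_k|^2-\lambda^2|x_k|^2$, where $A\in\cM$ and $\|x\|=1$. It is compact, and
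by assumption it misses the closed nonnegative orthant. So some $\pi\ge0$
satisfies $\pi^Tz<0$ on $Z$. By compactness the entries of $\pi$ can be made
positive. Take $P=\diag(\pi)$.
\end{proof}

\section{Stability under switching and its converse}
\label{switching}

We first characterize $\cS_\sigma$ without reference to a chart. If $R$ is
unitary, then $\ker C$ is the set of states with $\|Ax\|=\|x\|$. Only the action
of $A$ on these states will matter.

For $x,x'\in\CC^n$, not both zero, the {\em leading index} is the least $\ell$
with $(x_\ell,x'_\ell)\ne(0,0)$. Given $\sigma$, we write
\[
x\succ x'\quad\text{if}\quad \sigma_\ell\,(|x_\ell|-|x'_\ell|)>0 .
\]

Let $\kappa(U)$ denote the lower left entry of $U$. We define
$\cS_\sigma^+\supset\cS_\sigma$ as the set of matrices produced by (\ref{rec})
from arbitrary unitary $Q,U_k,V_k$ with
\[
(\kappa(U_k),\kappa(V_k))\ne(0,0),\qquad
\sigma_k\,(|\kappa(V_k)|-|\kappa(U_k)|)\ge0 .
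\]
By \cite[Thm.\ 6.1]{HOP}, such a step acts on transfer functions as a linear
fractional transformation whose $J$-inner matrix, unless constant, has its pole
at $\kappa(V_k)/\kappa(U_k)$. The case of equality therefore corresponds to an
interpolation point on the unit circle.

\begin{theorem}
\label{char}
Let $R$ be a unitary realization matrix.
\\
(i) $R\in\cS_\sigma$ if and only if $x\succ Ax$ for every nonzero $x\in\ker C$.
\\
(ii) $R\in\cS_\sigma^+$ if and only if no nonzero $x\in\ker C$ satisfies
$Ax\succ x$.
\end{theorem}
\begin{proof}
Let $R\in\cS^+_\sigma$, let $x\in\ker C$ be nonzero, and let $\ell$ be the
leading index of $x$ and $x'=Ax$. Eqn.\ (\ref{sig}) with $e_0=f_0=0$ gives
$e_k=f_k=0$ for $k<\ell$, and then
\[
\overline{\kappa(U_\ell)}\,x_\ell=s_\ell=\overline{\kappa(V_\ell)}\,x'_\ell .
\]
So $(|x_\ell|,|x'_\ell|)$ is a positive multiple of
$(|\kappa(V_\ell)|,|\kappa(U_\ell)|)$. Since
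$\kappa(\widehat U)=\overline w\,\kappa(\widehat V)$, both conditions are
necessary.

Sufficiency is proved by induction on $n$, the case $n=0$ being trivial. Assume
$\sigma_1=1$. The pairs $(x_1,(Ax)_1)$ with $x\in\ker C$ form a subspace of
$\CC^2$ on which $|(Ax)_1|\le|x_1|$. Hence $(Ax)_1=wx_1$ on $\ker C$ for some
$|w|\le1$, and in case (i) we may take $|w|<1$. It follows that
$\epsilon_1^*A-w\epsilon_1^*=-\beta^*C$ for some $\beta\in\CC^p$. Since $R$ is
unitary, this means that
\begin{equation}
\label{first}
R\col{\alpha}{\overline w\epsilon_1}=\col{\beta}{\epsilon_1}
\end{equation}
for some $\alpha\in\CC^p$, and $\|\alpha\|^2-\|\beta\|^2=1-|w|^2$.

Choose unitary $U_1,V_1$ whose first columns are the normalizations of
$(\alpha,\overline w)$ and $(\beta,1)$. If $|w|<1$, put $u=\alpha/\|\alpha\|$
and $v=\beta/\|\alpha\|$. Then $\|v\|<1$ and $\|\alpha\|=\mu/\nu$, so that we can
take $(U_1,V_1)=(\widehat U,\widehat V)$. By (\ref{first}) the unitary matrix
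$\diag(V_1^*,I)\,R\,\diag(U_1,I)$ fixes the first basis vector, so it equals
$\diag(1,R_1)$ with $R_1$ unitary.

If $R_1$ takes a state $\xi$ to $\xi'$ with zero input and output, then $R$ takes
$(0,\xi)$ to $(0,\xi')$ with zero input and output. Thus $R_1$ inherits the
hypothesis for the pattern $(\sigma_2,\ldots,\sigma_n)$.

For $\sigma_1=-1$ one finds $x_1=w(Ax)_1$ on $\ker C$. The factor $\overline w$
then moves to the right-hand side of (\ref{first}), and the roles of $U_1$ and
$V_1$ are exchanged.
\end{proof}

The next lemma shows that the order $\succ$ is the only restriction on the
motion of a state which loses no energy.

\begin{lemma}
\label{reach}
If $\|x\|=\|x'\|=1$ and $x\succ x'$, then $x'=A_2A_1x$ for some
$A_1,A_2\in\cA_\sigma$.
\end{lemma}
\begin{proof}
The leading index satisfies $\ell<n$, because the norms are equal. Choose a unit
vector $z$ with $z_k=0$ for $k<\ell$, with $|z_\ell|$ strictly between
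$|x_\ell|$ and $|x'_\ell|$, and with $z_k\neq0$ for $k>\ell$. Then
$x\succ z\succ x'$. It therefore suffices to find a single $A\in\cA_\sigma$ with
$Ax=x'$ under the extra assumption that $(x_k,x'_k)\ne(0,0)$ for all
$k\ge\ell$.

We construct the steps and signals successively from $e_0=f_0=0$, in such a way
that $(e_k,f_k)\ne(0,0)$ for $k\ge\ell$. By symmetry it is enough to describe
column steps. For $k<\ell$ any data will do. For $k=\ell$ take
$w=x'_\ell/x_\ell$ and any $u,v$. Then (\ref{match}) holds, and
$(e_\ell,f_\ell)\neq(0,0)$ by (\ref{energy}).

Let $k>\ell$. Since $(e_{k-1},f_{k-1})\ne(0,0)$, the left-hand side of
(\ref{match}) is an unbounded continuous function on the connected set of pairs
$(u,v)$. Its argument can be changed at will by multiplying $(u,v)$ by a
unimodular number. So it takes every complex value of sufficiently large
modulus. The right-hand side is unbounded in $w$, since
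$(x_k,x'_k)\neq(0,0)$. We can thus satisfy (\ref{match}) with a common value
$|b|>1$. Then $|c|^2=|b|^2+|x_k|^2-|x'_k|^2>0$, and $(e_k,f_k)\ne(0,0)$ by
(\ref{hyp}). Finally, the signals can be closed because $\|x\|=\|x'\|$.
\end{proof}

\begin{theorem}
\label{maximal}
(i) Every compact set $\cK\subset\cA_\sigma$ has $\jsr(\cK)<1$.
\\
(ii) Let $R_\circ$ be any minimal balanced realization of a $p\times p$ lossless
function of degree $n$, with state matrix $A_\circ$. The following are
equivalent.
\begin{itemize}
\item[(a)] $\jsr(\cK\cup\{A_\circ\})<1$ for every compact
$\cK\subset\cA_\sigma$.
\item[(b)] No product $A_2A_1A_\circ$ with $A_1,A_2\in\cA_\sigma$ has the
eigenvalue $1$.
\item[(c)] $R_\circ\in\cS_\sigma^+$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (a) implies (b). If (c) fails, Theorem \ref{char} gives a unit vector
$x$ with $\|A_\circ x\|=1$ and $A_\circ x\succ x$. By Lemma \ref{reach},
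$A_2A_1A_\circ x=x$ for some $A_1,A_2\in\cA_\sigma$. So (b) implies (c).

To prove (i), and that (c) implies (a), let $\cM$ be $\cK$ or
$\cK\cup\{A_\circ\}$, respectively. Its elements are contractions. If
$\jsr(\cM)=1$, there are products of norm one of every length. By compactness
there is then a trajectory $x(t+1)=A(t)x(t)$, $t\in\ZZ$, with $A(t)\in\cM$ and
$\|x(t)\|=1$. As the powers of $A_\circ$ tend to zero, the times at which
$A(t)\in\cK$ are unbounded in both directions.

Let $\ell$ be the least index for which $x_\ell(t)$ is not identically zero. By
Theorem \ref{char}, $\sigma_\ell|x_\ell(t)|$ is nonincreasing. So $|x_\ell(t)|$
has a nonzero limit, as $t\to-\infty$ if $\sigma_\ell=1$ and as $t\to+\infty$
otherwise. In that direction, take a limit point $(A,x)$ of $(A(t),x(t))$ along
times with $A(t)\in\cK$. Then $A\in\cK$ and $\|Ax\|=\|x\|=1$, the leading index
of $x$ and $Ax$ is $\ell$, and $|(Ax)_\ell|=|x_\ell|$. This contradicts Theorem
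\ref{char} (i).
\end{proof}

\begin{remark}
Part (i) allows the chart to change at every instant, without any transformation
of the state. It does not allow the pattern to change. Indeed, $R\in\cS_\sigma$
implies $R^*\in\cS_{-\sigma}$, and $A^*A$ has the eigenvalue $1$ as soon as
$n>p$.
\end{remark}

\section{The exact decay rate for column steps}
\label{rate}

In this section all steps are column steps. Fix an orthogonal decomposition
$\CC^p=W_1\oplus\cdots\oplus W_m$ into nonzero subspaces, indices
$i_1,\ldots,i_n\in\{1,\ldots,m\}$, and radii $0<r_k<1$, $0\le\rho_k<1$. Let $\cA$
be the compact set of state matrices obtained with
\[
u_k\in W_{i_k},\qquad \|v_k\|\le r_k,\qquad |w_k|\le\rho_k,\qquad
Q\ \text{unitary}.
\]
For $m=1$ the directions are free. For $m=p$, $W_i=\CC\epsilon_i$ and
$\rho_k=0$, they are those of one chart of the finite atlas, up to unimodular
factors.

For $\max_k\rho_k<\lambda\le1$ put
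$\beta_k=(1-\rho_k\lambda)/(\lambda-\rho_k)$, and note that $\beta_k\ge1$.
Starting from $F_0=1$ and $E_0^1=\cdots=E_0^m=0$, define nonnegative numbers by
\begin{equation}
\label{major}
\col{\hat b_k}{\hat g_k}=L(r_k)\col{E_{k-1}^{i_k}}{F_{k-1}},\quad
X_k=\frac{\sqrt{1-\rho_k^2}}{\lambda-\rho_k}\,\hat b_k,\quad
\col{E_k^{i_k}}{F_k}=L(\rho_kr_k)\col{\beta_k\hat b_k}{\hat g_k},
\end{equation}
and $E_k^i=E_{k-1}^i$ for $i\ne i_k$. Finally, let
\[
\Psi(\lambda)=(1-\lambda^2)\sum_{k=1}^nX_k(\lambda)^2 .
\]
All quantities in (\ref{major}) are nonincreasing in $\lambda$, and
$\hat b_k\ge r_k>0$. Hence $\Psi$ decreases strictly from $+\infty$ to $0$, and
the equation $\Psi(\lambda)=1$ has a unique solution $\lambda_*<1$.

The recursion (\ref{major}) will serve as a majorant for (\ref{hyp}). To see
this, let $H(uz^*)$ be the Halmos extension of $uz^*$. It acts on a pair
$(e,f)\in\CC^p\oplus\CC^p$ by applying $L(z)$ to $(u^*e,f)$ and leaving
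$(I_p-uu^*)e$ unchanged. With $\tilde b=(I_p-uu^*)e_{k-1}+bu$ and
$\tilde c=(I_p-uu^*)e_{k-1}+cu$, the outer equations of (\ref{hyp}) read
\begin{equation}
\label{halmos}
\col{\tilde b}{g}=H(-uv^*)\col{e_{k-1}}{f_{k-1}},\qquad
\col{e_k}{f_k}=H(-\overline wuv^*)\col{\tilde c}{g}.
\end{equation}
If $\|z\|\le r$, the norms of the four blocks of $H(uz^*)$ are bounded by the
corresponding entries of $L(r)$. So if each member of a finite family $(e,f)$ is
mapped to $(e',f')$ by some matrix of this kind, then
\begin{equation}
\label{bound}
\col{\nn{e'}}{\nn{f'}}\le L(r)\col{\nn e}{\nn f},\qquad
\nn{f'}^2-\nn{e'}^2=\nn f^2-\nn e^2 .
\end{equation}
The middle equation of (\ref{hyp}) is handled as follows.

\begin{lemma}
\label{delay}
Let $0\le\rho<\lambda\le1$. Suppose that each member of a finite family of
scalars $(b,c,x,x')$ satisfies $(b,c)^T=L(-\overline w)(x',x)^T$ for some
$|w|\le\rho$, and that $\nn{x'}\ge\lambda\nn x$. Then
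\[
\nn c\le\frac{1-\rho\lambda}{\lambda-\rho}\,\nn b,\qquad
\nn x\le\frac{\sqrt{1-\rho^2}}{\lambda-\rho}\,\nn b .
\]
\end{lemma}
\begin{proof}
Put $(\xi',\xi)^T=L(\rho)(\nn b,\nn c)^T$. By (\ref{bound}) we have
$\nn{x'}\le\xi'$, $\nn x\le\xi$ and
\[
\xi^2-\xi'^2=\nn c^2-\nn b^2=\nn x^2-\nn{x'}^2\le(\lambda^{-2}-1)\,\xi'^2 .
\]
So $\lambda\xi\le\xi'$, that is,
$\lambda(\nn c+\rho\nn b)\le\nn b+\rho\nn c$. This is the first inequality.
Substituting it into $\nn x\le\xi$ gives the second.
\end{proof}

\begin{theorem}
\label{exact}
Let $h\in\CC^p$ and $h_i\in W_i$ be unit vectors.
\\
(i) For $u_k=h_{i_k}$, $v_k=-r_kh$, $w_k=\rho_k$ and a suitable $Q$, the state
matrix $A_*\in\cA$ has the eigenvalue $\lambda_*$, with eigenvector
$X=(X_1(\lambda_*),\ldots,X_n(\lambda_*))^T$.
\\
(ii) There is a diagonal $P>0$ such that $A^*PA\le\lambda_*^2P$ for all
$A\in\cA$.
\\
Consequently
\[
\jsr(\cA)=\max_{A\in\cA}\spr(A)=\lambda_*,
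\]
and the same holds for every compact subset of $\cA$ that contains $A_*$.
\end{theorem}
\begin{proof}
(i) Take $x=X$, $x'=\lambda_*X$, $e_k=\sum_iE_k^ih_i$ and $f_k=F_kh$. By
(\ref{major}), Eqn.\ (\ref{hyp}) holds with $b=\hat b_k$, $c=\beta_k\hat b_k$ and
$g=\hat g_kh$. The equation $\Psi(\lambda_*)=1$ says that
$\|x\|^2=\|f_0\|^2+\|x'\|^2$. Since $e_0=0$, the signals can be closed.

(ii) Let $\lambda_*\le\lambda<1$, and consider a $\lambda$-persistent family
together with its internal signals for zero input. Let $\Pi_i$ be the orthogonal
projection onto $W_i$. We claim that
\begin{equation}
\label{claim}
\nn{\Pi_ie_k}\le E_k^i\nn{f_0},\qquad \nn{f_k}\le F_k\nn{f_0},\qquad
\nn{x_k}\le X_k\nn{f_0}.
\end{equation}
The first two inequalities hold for $k=0$. Assume them for $k-1$ and put
$i=i_k$. Since $u_k\in W_i$, step $k$ does not change the components of $e_{k-1}$
in the other subspaces. Also, (\ref{halmos}) remains valid when $\Pi_i$ is
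applied to the upper entries. By (\ref{bound}),
\[
\nn b\le\nn{\Pi_i\tilde b}\le\hat b_k\nn{f_0},\qquad
\nn g\le\hat g_k\nn{f_0}.
\]
Lemma \ref{delay} now gives $\nn{x_k}\le X_k\nn{f_0}$ and
$\nn c\le\beta_k\nn b$. As $\beta_k\ge1$, it follows that
$\nn{\Pi_i\tilde c}\le\beta_k\nn{\Pi_i\tilde b}$. A second application of
(\ref{bound}) completes the induction.

The realization matrices are unitary, so that
\begin{equation}
\label{balance}
\nn{f_0}^2=\sum_k\big(\nn{x_k}^2-\nn{x'_k}^2\big)
\le(1-\lambda^2)\sum_k\nn{x_k}^2\le\Psi(\lambda)\,\nn{f_0}^2 .
\end{equation}
For $\lambda>\lambda_*$ this forces $\nn{f_0}=0$, and the family is trivial by
(\ref{claim}). Lemma \ref{sep} provides a diagonal matrix for each such
$\lambda$, which we normalize to have trace one. A limit point as
$\lambda\downarrow\lambda_*$ is a nonzero diagonal $P\ge0$ with
$A^*PA\le\lambda_*^2P$ on $\cA$.

It remains to show that $P>0$. If $P_{kk}=0$ and $A_{jk}\ne0$ for some
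$A\in\cA$, then $P_{jj}=0$. Given $k$, take $w_j=0$, $u_j=h_{i_j}$, $v_j=r_jh$
for all $j$, and $Qu_k=h$. Eqn.\ (\ref{sig}) becomes
\begin{align*}
s_j&=u_j^*e_{j-1}, & e_j&=e_{j-1}+u_j(x_j-s_j),\\
x'_j&=\sqrt{1-r_j^2}\,s_j-v_j^*f_j, &
f_{j-1}&=v_js_j+(I_p-v_jv_j^*)^{1/2}f_j .
\end{align*}
Let $e_0=0$ and $x=\epsilon_k$. If there is a least $l>k$ with $i_l=i_k$, then
$s_l=1$, the other $s_j$ vanish, and $f_l=0$. Thus $f_j$ is a nonzero multiple of
$h$ for $j<l$, and $x'_j\neq0$ for $j\le l$. If there is no such $l$, then all
$s_j$ vanish, $f_n=h$, and $x'_j\ne0$ for all $j$. In both cases $P_{kk}=0$
implies $P_{jj}=0$ for $j\le\min(k+1,n)$. Repeating this would give $P=0$. Hence
$P>0$.
\end{proof}

\begin{remark}
If $x$ is an eigenvector of some $A\in\cA$ for an eigenvalue of modulus
$\lambda_*$, then equality holds throughout (\ref{balance}), so that
\begin{equation}
\label{equality}
|x_k|=X_k(\lambda_*)\,\|f_0\|\neq0,\qquad k=1,\ldots,n.
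\end{equation}
In particular the eigenspace of $A_*$ at $\lambda_*$ is a line. The semidefinite
matrix $\lambda_*^2P-A_*^*PA_*$ annihilates $X$, so $Y=PX$ satisfies
$A_*^*Y=\lambda_*Y$. Thus $P=\diag(Y_k/X_k)$ is unique up to a factor and is
found from one eigenvector of $A_*^*$. Because $P$ is diagonal, the rate
$\lambda_*$ also survives saturation or truncation of the state, provided that no
component increases in modulus.
\end{remark}

\begin{remark}
If the $w_k$ are fixed instead of ranging over discs, time variation can be
strictly worse than every constant choice. Take $p=n=m=2$, $u_k=\epsilon_k$ and
$\rho_1=\rho_2=\rho>0$, and consider the subset of $\cA$ with $w_1=\rho$,
$w_2=-\rho$. For an eigenvalue $\zeta$ of modulus $\lambda_*$, the bound
$|b|\le\hat b_k\|f_0\|$ and (\ref{equality}) would give
$|\zeta-w_k|\le\lambda_*-\rho$ for both $k$, which is impossible. So the largest
spectral radius in this compact subset is less than $\lambda_*$. However, with
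$v_1=-r_1h$ and $v_2=\pm r_2h$, Eqn.\ (\ref{match}) holds for $e_0=0$, $f_0=h$,
$x=(X_1,\pm X_2)$ and $x'=\lambda_*(X_1,\mp X_2)$, and these signals can be
closed. Alternating the signs shows that the joint spectral radius of the subset
is still $\lambda_*$.
\end{remark}

\section{Mixed interpolation conditions}
\label{mixed}

We now return to arbitrary patterns. When the directions are free, the pattern
has no influence on the rate.

\begin{theorem}
\label{anypattern}
Let $\sigma$ be any pattern, $0<r_k<1$ and $0\le\rho_k<1$. The set of matrices
in $\cA_\sigma$ obtained with $\|v_k\|\le r_k$ and $|w_k|\le\rho_k$ has joint
spectral radius $\lambda_*$, computed from (\ref{major}) with $m=1$. One of these
matrices has the eigenvalue $\lambda_*$.
\end{theorem}
\begin{proof}
For $m=1$, step $k$ of (\ref{major}) transforms the ratio $\theta=E/F$ by the
three increasing maps
\begin{equation}
\label{ratio}
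\theta\mapsto\frac{\theta+r_k}{1+r_k\theta},\qquad
\theta\mapsto\beta_k\theta,\qquad
\theta\mapsto\frac{\theta+\rho_kr_k}{1+\rho_kr_k\theta}.
\end{equation}
We have $F_k^2-E_k^2=1-(1-\lambda^2)\sum_{l\le k}X_l^2$. Hence the final ratio
is $1$ for $\lambda=\lambda_*$, and all ratios are less than $1$ for
$\lambda_*<\lambda<1$.

In the latter case consider a $\lambda$-persistent family. A column step passes
through the pairs $(e_{k-1},f_{k-1})$, $(\tilde b,g)$, $(\tilde c,g)$,
$(e_k,f_k)$. A row step, with $e$ and $f$ exchanged in the definition of
$\tilde b$ and $\tilde c$, passes through $(e_{k-1},f_{k-1})$, $(g,\tilde b)$,
$(g,\tilde c)$, $(e_k,f_k)$. We claim that each pair $(e,f)$ in this chain
satisfies $\nn e\le\theta\nn f$, where $\theta$ is the corresponding ratio.

This is true at the start, as $e_0=0$. It is preserved by the first and third
maps because of (\ref{bound}): when $\nn f^2-\nn e^2$ is fixed and positive,
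$\nn e/\nn f$ increases with $\nn e$. For the second map, Lemma \ref{delay} gives
$\nn{\tilde c}\le\beta_k\nn{\tilde b}$ in a column step. In a row step
$(c,b)^T=L(-w)(x'_k,x_k)^T$, so it gives
$\nn{\tilde b}\le\beta_k\nn{\tilde c}$. The claim follows in both cases.

Since $\nn{e_n}=\nn{f_n}$, the last pair vanishes. The invertibility of the
Halmos extensions and the inequalities just proved show, going backwards, that
every pair vanishes. So $b=c=0$ in every step, the family is trivial, and Lemma
\ref{sep} gives the upper bound.

For the lower bound take $u_k=h$, $v_k=-r_kh$, $w_k=\rho_k$, $e_0=0$ and $f_0=h$.
Determine $x_k>0$ successively from (\ref{match}), or its row version, with
$x'_k=\lambda_*x_k$. All pairs consist of nonnegative multiples of $h$, and their
ratios follow (\ref{ratio}) exactly. Hence $e_n=f_n$, and $Q=I_p$ closes the
signals.
\end{proof}

For a mixed pattern with prescribed directions we have no explicit majorant.
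Constant parameters can nevertheless be shown to be the worst case, when the
bounds are placed on the rotation parameters $(y,\omega)$. Fix $\sigma$,
standard basis directions $u_k=\epsilon_{i_k}$, and numbers $r'_k,\rho'_k\ge0$
with $r_k'^2+\rho_k'^2<1$. Let $\cR\subset\cS_\sigma$ be the set obtained with
\[
\|y_k\|\le r'_k,\qquad|\omega_k|\le\rho'_k,\qquad Q\ \text{unitary},
\]
and let $\cA'$ be the set of its state matrices. For $\rho'_k=0$ these conditions
simply say that $w_k=0$ and $\|v_k\|\le r'_k$.

\begin{lemma}
\label{average}
Let $r<1$. Suppose that each member of a finite family satisfies
$(a',f')=O(z)(a,f)$ for some $z$ with $\|z\|\le r$. Then
$(\av{a'},\av{f'})=O(z)(\av a,\av f)$ for a real $z$ with $\|z\|\le r$.
\end{lemma}
\begin{proof}
Write $z=2\eta/(1+\|\eta\|^2)$ with $\|\eta\|<1$. Then $\|z\|\le r$ means
$\|\eta\|\le\tau:=r/(1+\sqrt{1-r^2})$, and $O(z)=(I-T)^{-1}(I+T)$ with
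$T=\left[\begin{smallmatrix}0&\eta^*\\-\eta&0\end{smallmatrix}\right]$. Thus
$(a',f')=O(z)(a,f)$ is equivalent to
\begin{equation}
\label{cayley}
f-f'=\eta\,(a+a'),\qquad a'-a=\eta^*(f+f').
\end{equation}
The triangle inequality yields
\[
\|\av f-\av{f'}\|\le\nn{f-f'}\le\tau\,\nn{a+a'}\le\tau\,(\av a+\av{a'}).
\]
If $\av a+\av{a'}=0$, take $\eta=0$. Otherwise let
$\eta=(\av f-\av{f'})/(\av a+\av{a'})$. Then $\|\eta\|\le\tau$, and the first
equation in (\ref{cayley}) holds for the averaged vectors. The second follows on
dividing $\av{a'}^2-\av a^2=\nn f^2-\nn{f'}^2$ by $\av a+\av{a'}$.
\end{proof}

\begin{proposition}
\label{convex}
For all finite families $R^{(j)}\in\cR$ and $z^{(j)}\in\CC^{p+n}$, with
$z'^{(j)}=R^{(j)}z^{(j)}$, there is a real $R\in\cR$ such that
$R\av z=\av{z'}$. In particular, the vectors formed by the squared moduli of the
entries of $(z,Rz)$, for $R\in\cR$ and $z\in\CC^{p+n}$, constitute a convex
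cone.
\end{proposition}
\begin{proof}
By Lemma \ref{forms}, a step with a standard basis direction copies $p-1$
coordinates and imposes the two rotations (\ref{circ}). Their parameters vary
independently in $\cR$. Apply Lemma \ref{average} to each rotation. The averaged
signals then satisfy (\ref{sig}) for real parameters within the bounds. Since
$\nn{e_n}=\nn{f_n}$, they are closed by a real orthogonal $Q$.
\end{proof}

\begin{theorem}
\label{frozen}
For the set $\cA'$ defined above,
\[
\jsr(\cA')=\max_{A\in\cA'}\spr(A)
=\inf_{P>0\ {\rm diagonal}}\ \max_{A\in\cA'}\|P^{1/2}AP^{-1/2}\| .
\]
\end{theorem}
\begin{proof}
Let $\lambda_0$ be the middle quantity. We first show that
$\spr(\Delta A)\le\lambda_0$ for all $A\in\cA'$ and all diagonal $\Delta$ with
$\|\Delta\|\le1$. If $\Delta$ is unitary and $\Delta Ax=\zeta x$ with $x\ne0$,
Proposition \ref{convex}, for one member and zero input, gives
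$\tilde A\in\cA'$ with $\tilde A\av x=|\zeta|\av x$. So $|\zeta|\le\lambda_0$.
The polynomials $\Delta\mapsto\tr((\Delta A)^N)$ are therefore bounded by
$n\lambda_0^N$ on the torus, and hence on the polydisc. The assertion follows
from $\spr(M)=\limsup_N|\tr M^N|^{1/N}$.

Now let $\lambda>\lambda_0$. By Proposition \ref{convex}, a nontrivial
$\lambda$-persistent family would give a real $A\in\cA'$ and a nonzero $\xi\ge0$
with $A\xi\ge\lambda\xi$. Then $\Delta A\xi=\lambda\xi$ for a diagonal
contraction $\Delta$, which is impossible. By Lemma \ref{sep} the infimum is at
most $\lambda_0$. It is at least $\jsr(\cA')$, which is at least $\lambda_0$.
\end{proof}

\begin{remark}
Diagonal scalings are also known to be exact in the robustness analysis of
positive systems \cite{CS}. The matrices considered here are not nonnegative.
For $p=1$, $n=2$ and $\rho_k=0$, the diagonal entries of $A_*$ are $-r_1r_2$ and
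$r_2$.
\end{remark}

\section{Comparison of the charts of the finite atlas}
\label{charts}

Theorem \ref{exact} assigns a rate to each of the $p^n$ charts of the finite
atlas, and so allows them to be ranked. Let $w_k=0$, $u_k=\epsilon_{i_k}$ and
$\|v_k\|\le r$ for all $k$, where $0<r<1$, and let $Q$ be free. We call
$1-\lambda_*^2$ the {\em margin} of the chart. Put $\gamma=(1-r^2)^{-1/2}$ and
let $q_p$ be the unique solution $q>\gamma$ of
\begin{equation}
\label{q}
(q-\gamma)(q^p-\gamma)=\gamma^2r^2 .
\end{equation}
Then $q_1^2=(1+r)/(1-r)$, and $q_p$ decreases strictly to $\gamma$ as
$p\to\infty$.

\begin{theorem}
\label{best}
There are constants $c_1,c_2>0$, depending only on $p$ and $r$, such that for
every $n$ the margin of every chart of the finite atlas satisfies
\[
c_1\,q_1^{-2n}\le1-\lambda_*^2\le c_2\,q_p^{-2n}.
\]
The cyclic chart, with $i_k\equiv k \pmod p$, has margin at least
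$c_1q_p^{-2n}$. The chart with $i_k=1$ for all $k$ has the smallest margin of
all, which is at most $c_2q_1^{-2n}$.
\end{theorem}
\begin{proof}
Since $\rho_k=0$, Eqn.\ (\ref{major}) gives
$\lambda^{-1}X_k(1)\le X_k(\lambda)\le\lambda^{-n}X_k(1)$. Put
$S=\sum_kX_k(1)^2$. From $\Psi(\lambda_*)=1$ and
$\lambda_*^{2n}\ge1-n(1-\lambda_*^2)$ we obtain
\begin{equation}
\label{S}
\frac1{S+n}\le1-\lambda_*^2\le\frac1{S+1}.
\end{equation}
From now on $\lambda=1$, so that step $k$ applies $L(r)$ to $(E^{i_k},F)$, and
$X_k=E_k^{i_k}$. Write $q=q_p$ and $\theta=(q-\gamma)/(\gamma r)$. By (\ref{q}),
\[
\gamma(1+r\theta)=q,\qquad\gamma(1+r/\theta)=q^p .
\]

For the cyclic chart, $X_k=\gamma(X_{k-p}+rF_{k-1})$ and
$F_k=\gamma(rX_{k-p}+F_{k-1})$, with $X_k=0$ for $k\le0$. The sequences
$\theta q^{k+p-1}$ and $q^k$ solve the same recursion and dominate the initial
values. Hence $S+n=O(q^{2n})$, and (\ref{S}) gives the lower bound for this
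chart.

Next consider an arbitrary chart. Run the recursion from the modified values
$\tilde F_0=\tilde E_0^i=1$. If $t$ is the ratio $\tilde E^{i_k}/\tilde F$ before
step $k$, this step multiplies $\tilde F$ by $\gamma(1+rt)$ and $\tilde E^{i_k}$
by $\gamma(1+r/t)$. With the weights $a=\gamma r\theta/q$ and
$a'=\gamma r/(\theta q^p)$, both in $(0,1)$, the arithmetic-geometric mean
inequality gives
\[
\gamma(1+rt)\ge q\,(t/\theta)^{a},\qquad
\gamma(1+r/t)\ge q^p\,(\theta/t)^{a'}.
\]
So every step multiplies $\tilde F\prod_i(\tilde E^i)^{a/a'}$ by at least
$q^{1+pa/a'}$. It follows that one of $\tilde F_n,\tilde E_n^1,\ldots,\tilde
E_n^p$ is at least $q^n$.

Let $K=(1+r)/r$. After $j$ distinct indices have occurred, we have
$\tilde F\le K^jF$, and $\tilde E^i\le K^jE^i$ for each of these indices. Indeed,
a repeated index preserves the inequalities. A new index has $E^i=0$ and
$\tilde E^i=1\le F$. Its step produces modified values at most
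$\gamma(1+r)K^jF$ and true values at least $\gamma rF$.

Finally, $F_n^2=1+\sum_i(E_n^i)^2\le1+S$. Therefore
$q^n\le K^pF_n\le K^p\sqrt{1+S}$, and (\ref{S}) gives
$1-\lambda_*^2\le K^{2p}q^{-2n}$.

The chart with $i_k=1$ has the same recursion (\ref{major}) as the case $m=1$,
whose set $\cA$ contains those of all charts. So its margin is the smallest. This
recursion is also that of the cyclic chart for $p=1$, and the two bounds already
proved show that the margin is of exact order $q_1^{-2n}$.
\end{proof}

For $r=1/2$, for example, the margin is of order $3^{-n}$ in the Hessenberg chart
$u_k=\epsilon_1$. In the cyclic chart the base $3$ is replaced by
$q_2^2\approx2.185$ for $p=2$, and by a number tending to $4/3$ as $p$ grows.

The input-normal and output-normal forms for stable systems in
\cite[Sect.\ 7]{HOP} use the same state matrices, so the decay rates found here
apply to them as well. For a single chart with arbitrary fixed points and
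directions, Theorem \ref{anypattern} gives an explicit upper bound. We have not
determined the exact rate in that case, and the example at the end of Section
\ref{rate} shows that it need not be attained by constant parameters.

\end{document}
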